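# Deterministic Approximation Schemes for the Makespan of Stochastic Plans with Arbitrary Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When a plan with uncertain task durations is a tree of sequential and parallel steps, its makespan can be approximated without sampling, by propagating distributions and trimming their supports. This method does not extend to general precedence graphs, where completion times become dependent. We give a deterministic approximation scheme for every acyclic graph of $n$ tasks with independent, nonnegative, finitely supported durations. If each task takes its largest duration with probability at least $1/m$, the scheme finds the expected makespan within a factor $1+\varepsilon$, in time that is polynomial for fixed $m$ and $\varepsilon$. It also bounds the probability of meeting a deadline, from either side, up to an additive error $\varepsilon$ and a factor $1+\varepsilon$ in the deadline. Without the condition on the largest duration, the same deadline bounds are computed in quasi-polynomial time for fixed $\varepsilon$.

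## 1 Introduction

Estimating the completion time of a network of tasks with random durations is the PERT problem (Malcolm et al. 1959). Exact computation is #P-hard even for two-valued durations (Hagstrom 1988). Sampling gives estimates that are correct with high probability, but a commitment to a deadline may call for a bound that is always correct.

For task trees such bounds are available. Cohen, Shimony, and Weiss (2015) compute a distribution at each node and trim it to a small support. Cohen, Grinshpoun, and Weiss (2018), whose paper is our starting point, show how to do each trimming optimally. Both rely on the independence of sibling subtrees. Ando (2019) handles graphs of bounded treewidth with uniform durations. For general graphs there are classical deterministic bounds (Fulkerson 1962; Kleindorfer 1971; Dodin 1985), but they cannot be tuned to a prescribed accuracy. To our knowledge, no deterministic polynomial-time approximation scheme was known for general graphs, even when every duration is a fair coin flip between 0 and 1.

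This paper gives such a scheme. Let $M$ be the makespan and $F_M$ its cumulative distribution function. Suppose the durations are independent, nonnegative and given by finite tables, and that each takes its largest value with probability at least $1/m$. For any precedence graph we compute a number $\mu$ and, given a deadline $T$, a number $\beta$ such that

$$\mathbb E M\le \mu\le(1+\varepsilon)\,\mathbb E M,\qquad F_M(T)\le \beta\le F_M((1+\varepsilon)T)+\varepsilon .$$

The running time is polynomial for fixed $m$ and $\varepsilon$, and the durations may differ by arbitrarily many orders of magnitude. The result covers tables of $m$ equally likely values. Given a routine for quantiles, it also covers the uniform, triangular and beta durations of classical PERT. For unrestricted tables, $\beta$ is computed in quasi-polynomial time for fixed $\varepsilon$.

Our method trims the network itself. The lightest tasks are repeatedly replaced by deterministic *shortcuts*, one for each ordered pair of tasks. We show that each shortcut needs to account only for chains of $O(\log n)$ random tasks, and that such chains can be evaluated on a sample space of polynomial size.

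Section 2 illustrates the obstacles, and Section 3 develops the scheme for the expected makespan. Section 4 derives the deadline bounds. Section 5 discusses related work and what remains open.

## 2 A Motivating Example: Plans That Are Not Trees

Suppose task 1 precedes tasks 3 and 4, and task 2 precedes task 4. The makespan is
$$\max\{X_1+X_3,\ \max(X_1,X_2)+X_4\}.$$
The two arguments share $X_1$, so their separate tables do not determine the answer. In a large network, many completion times are dependent in this way.

Expectations, unlike distributions, are easy to combine. Let $c(u,v)$ be the expected length of the longest path strictly between $u$ and $v$. The sum of $c$ along any chain is at most $\mathbb E M$. The next example shows that this bound can be poor if only nearby pairs are used.

**Example 1.** *Arrange $n$ tasks as a complete ternary out-tree, with fair 0/1 durations. The tasks of duration 1 form a supercritical branching process. Hence, with probability bounded away from zero, they fill a whole root-to-leaf path. Yet between any two tasks there is at most one path, and its expected length is half its number of tasks.*

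The critical path profits from choosing its endpoints after the durations are known. This choice carries only $O(\log n)$ bits, so its benefit is negligible on a stretch with $C\log n$ tasks of similar size, for large $C$. Two difficulties remain. Such a stretch has $n^{\Theta(\log n)}$ possible routes, so we cannot enumerate them. It may also contain a few much longer tasks, whose fluctuations do not average out.

## 3 A Deterministic Approximation of the Expected Makespan

We state the problem, prove the structural result on which the algorithm rests, and then present the algorithm.

### Problem Statement

**Definition 1.** *A* task network *is a directed acyclic graph on $n\ge2$ tasks with independent durations $X_v\ge0$, each given by a finite table of rational values and probabilities. Its* makespan *$M$ is the largest total duration of a directed path.*

**Definition 2.** *For $m\ge 2$, a duration is* $m$-tame *if it takes its largest value with probability at least $1/m$.*

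Given a network with $m$-tame durations and $\varepsilon\in(0,1/2]$, we seek $\mu$ with $\mathbb EM\le\mu\le(1+\varepsilon)\mathbb EM$. Since durations are nonnegative, we may pass to the transitive closure $\prec$ and speak of chains instead of paths.

Here $\log$ has base 2. Entropy $\mathrm{Ent}$, mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats. For a vector $x$ and a set $B$, put $x(B)=\sum_{v\in B}x_v$. We use the Gibbs variational inequality: for laws $\nu,\nu_0$ on a finite set and any real function $g$,
$$\mathbb E_\nu\, g\le \mathrm{KL}(\nu\|\nu_0)+\ln \mathbb E_{\nu_0}e^{g}.\tag{1}$$

Fix the parameters
$$\delta=\frac1{\lceil100/\varepsilon\rceil},\quad a=\Big\lceil\log\frac m\delta\Big\rceil,\quad p=2^{-a},\quad R=\frac{2^{18}a}{\delta^3},\quad \rho=(2R)^{1/\delta}.$$
Let $N$ be the least power of two that is at least $na2^a/\delta^2$, and let
$$k=5a\rho\,\delta^{-2}\log N.$$

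### Trimming the Input

We first reduce to *elements* that have a fixed weight and are independently *open* with probability $p$.

**Lemma 1.** *One can construct $1/\delta$ partial orders, each with at most $N$ elements of positive weight, with the following properties.*

1. *If $M_o$ is the largest weight of a chain of open elements in order number $o$, then $(1-\delta)^2\,\mathbb EM\le\max_o\mathbb EM_o\le\mathbb EM$.*
2. *Each order is partitioned into classes $\Lambda_1,\dots,\Lambda_J$ of increasing weight. Weights within a class differ by a factor of at most $\rho/2$. Weights in different classes differ by a factor of at least $2R$.*

*Proof.* Replace a task of duration $X$ by $a2^a$ mutually incomparable elements that inherit its precedences. The weight of the $i$th element is the largest $x$ with $\Pr[X\ge x]\ge1-(1-p)^i$. Let $X'$ be the largest open weight among them, or 0 if none is open.

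For $x>0$, the probability $\Pr[X'\ge x]$ is $\Pr[X\ge x]$ rounded down to the grid $\{1-(1-p)^i:0\le i\le a2^a\}$. The rounding error is at most $p\le\delta/m$, and a nonzero tail of $X$ is at least $1/m$. Therefore
$$(1-\delta)\Pr[X\ge x]\le\Pr[X'\ge x]\le\Pr[X\ge x].$$
So $X'$ lies stochastically between $X$ and the variable obtained by zeroing $X$ independently with probability $\delta$. Looking at the critical path, we see that the new expected makespan is in $[(1-\delta)\mathbb EM,\mathbb EM]$.

Discard elements of weight zero. For each residue $o$ modulo $1/\delta$, form an order by deleting the elements with $\lceil\log_{2R}w_v\rceil\equiv o$. Each element is deleted for exactly one $o$, so some $o$ retains a $1-\delta$ fraction of the expected makespan. The classes are the nonempty weight ranges between deleted ranges. □

### Shortcuts

Add a least element $\bot$ and a greatest element $\top$, neither of which is ever open.

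**Definition 3.** *A* shortcut table *assigns $c(u,v)\ge0$ to each pair $u\prec v$, with $c(u,v)+c(v,z)\le c(u,z)$. The* value *of a chain $z_1\prec\dots\prec z_l$ strictly between $u$ and $v$ is*
$$c(u,z_1)+w_{z_1}+c(z_1,z_2)+\dots+w_{z_l}+c(z_l,v),$$
*and the empty chain has value $c(u,v)$. We write $L_{uv}(B;w,c)$ for the largest value of such a chain contained in $B$. When elements have* costs*, $L^k_{uv}$ is the same maximum over chains of total cost at most $k$.*

**Definition 4.** *A* max-sum function *has the form*
$$\varphi(B;w)=\max\{\psi(Z)+w(Z): Z\in\mathcal F,\ Z\subseteq B\},$$
*where $w\ge0$, the nonempty family $\mathcal F$ is closed under subsets, and $\psi$ is non-increasing under inclusion.*

Both $L_{uv}$ and $L^k_{uv}$ are max-sum functions. So is a sum of max-sum functions on disjoint sets of elements. So is the function obtained by fixing the weights of some elements and their membership in $B$.

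**Lemma 2.** *Let $\varphi$ be a max-sum function, and let $A_x$ contain each $v$ independently with probability $x_v$.*

1. *If $0\le\lambda\le1$ and $y\ge\lambda x$, then $\mathbb E\varphi(A_y;w)\ge\mathbb E\varphi(A_x;\lambda w)$.*
2. *If $\lambda\ge1$, then $\Delta(B;w)=\varphi(B;w)-\psi(\emptyset)$ satisfies $\Delta(B;\lambda w)\ge\lambda\Delta(B;w)\ge0$.*
3. *If all weights are at most $b$, then every random set $B$ satisfies*
$$\mathbb E\varphi(B;w)\le\mathbb E\varphi(A_x;(1+\delta)w)+\frac b\delta\,\mathrm{KL}(B\,\|\,A_x).$$

*Proof.* For part 1, keep each element of $A_x$ with probability $\lambda$. A set $Z$ that is optimal for $(A_x;\lambda w)$ retains expected weight $\lambda w(Z)$, and $\psi$ does not decrease. Part 2 follows from $\psi(Z)\le\psi(\emptyset)$.

For part 3, adding $v$ to a set raises $\varphi$ by a gain $g\in[0,w_v]$. If $g>0$, the optimum uses $v$. Multiplying $w_v$ by $1+\delta$ therefore raises the gain to at least $(1+\delta)g$, and it does not change the value without $v$. These facts survive averaging over other elements. With $\theta=\delta/b$ we have $\theta g\le\delta$, so
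$$\ln\big(1+x_v(e^{\theta g}-1)\big)\le\theta x_v(1+\delta)g.$$
Thus the expectation over $v$ can be moved inside the exponent, at the price of multiplying $w_v$ by $1+\delta$. Doing this for each element in turn gives
$$\ln\mathbb Ee^{\theta\varphi(A_x;w)}\le\theta\,\mathbb E\varphi(A_x;(1+\delta)w).$$
Now apply (1). □

### Eliminating the Lightest Class

The next definition describes one round of the algorithm.

**Definition 5.** *Let $\Lambda$ be a nonempty set of* light *elements with weights in $[b/\rho,b]$. Let $H$ be a set of* heavy *elements with weights at least $Rb$.*

- *The* rank *$r_v\ge1$ of a heavy element is defined by $2^{r_v-1}Rb\le w_v<2^{r_v}Rb$. Put $\delta_v=\delta/r_v^2$. The element is* giant *if $2^{r_v/2}>\log N$.*
- *The* cost *$a_v$ is $a$ for a light element and $\lceil\log(1/(\delta_vp))\rceil$ for a non-giant heavy element.*
- *The* trial set *$D$ contains each light or non-giant heavy element independently with probability $2^{-a_v}$. It contains no giants.*
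- *The* inflated weight *$w'_v$ is $(1+\delta)^2w_v$ for a light element and $(1+\delta_v)w_v$ for a heavy one.*

Light elements appear in $D$ with their true probability, and heavy ones with at most a $\delta_v$ fraction of it. A heavy cost satisfies $a_v\le2a+2\log r_v\le2ar_v$. All costs are therefore at most
$$a^*=2a+2\lceil\log(2\log\log N)\rceil.$$
We write $\mathrm{cost}(B)$ for the total cost of $B$.

The following lemma shows that a random set which is spread over many alternatives can be made to lie mostly within $D$. A subscript $r$, $>r$ or $\ge r$ restricts a set to the corresponding ranks.

**Lemma 3.** *Let $\xi$ be a finite random variable and $Y=Y(\xi)$ a set of non-giant heavy elements. Suppose that, for some $\kappa\ge0$, we have $\Pr[B\subseteq Y]\le e^{-\kappa(B)}$ for every $B$. Then $\xi$ can be coupled with a set $W$, distributed as $D\cap H$, so that*
$$I(\xi;W)\le\mathbb E\,\mathrm{cost}(Y)\qquad\text{and}\qquad\mathbb E\,\kappa(Y_r\setminus W)\le2\,\mathbb E\,\mathrm{cost}(Y_{\ge r})\quad\text{for all } r.$$

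*Proof.* We go through the ranks from highest to lowest. Suppose $\xi$ is already coupled with $V=W_{>r}$, with $I(\xi;V)\le\mathbb E\,\mathrm{cost}(Y_{>r})$. Draw $W_r$ independently and put $O=W_r\cup Y_r(\xi)$. Using fresh randomness, draw $\xi'$ from the conditional law of $\xi$ given $(V,O)$.

The triples $(\xi',V,O)$ and $(\xi,V,O)$ have the same law. Hence the bounds for higher ranks also hold for $\xi'$. Moreover $Y_r(\xi')\subseteq O$, so
$$Y_r(\xi')\setminus W_r\subseteq Y_r(\xi)\cap Y_r(\xi').\tag{2}$$

Given $(\xi,V)$, the law of $O$ is the law of $W_r$ conditioned to contain $Y_r(\xi)$. Its divergence from the unconditioned law is $\mathrm{cost}(Y_r)\ln2$. Thus $I(\xi;O\mid V)\le\mathbb E\,\mathrm{cost}(Y_r)$. Since $\xi'$ depends on the earlier variables only through $(V,O)$,
$$I(\xi';\xi,V,W_r)=I(\xi';V,O)=I(\xi;V,O)\le\mathbb E\,\mathrm{cost}(Y_{\ge r}).\tag{3}$$
In particular, the information bound extends to $W_{\ge r}$.

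Now fix $\xi$ and let $\xi''$ be an independent copy. Then
$$\mathbb E\,e^{\kappa(Y_r(\xi)\cap Y_r(\xi''))}\le\sum_{B\subseteq Y_r(\xi)}e^{\kappa(B)}\Pr[B\subseteq Y(\xi'')]\le2^{|Y_r(\xi)|}.$$
Apply (1) to the law of $\xi'$ given $\xi$, and average. Together with (2) and (3), this gives
$$\mathbb E\,\kappa(Y_r(\xi')\setminus W_r)\le I(\xi';\xi)+\mathbb E|Y_r|\le2\,\mathbb E\,\mathrm{cost}(Y_{\ge r}).$$
Continue with $\xi'$ in place of $\xi$. □

Our structural result says that the light elements can be replaced by shortcuts that account only for chains of cost at most $k$.

**Theorem 4.** *In the setting of Definition 5, let $A$ be the set of open elements of $\Lambda\cup H$. Let $c$ and $c'$ be shortcut tables with $c'(u,v)\ge\mathbb EL^k_{uv}(D;w',c)$ for all $u\prec v$. Then*
$$\mathbb EL_{\bot\top}(A;w,c)\le\mathbb EL_{\bot\top}(A\cap H;w',c')+\frac{4b}{\delta N}.$$

*Proof.* Let $Z=Z(A)$ be an optimal chain, with ties broken by a fixed rule. We cut $Z$ at a set of elements that has small entropy, and we compare the pieces with shortcuts.

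**Step 1: pins.** Scan $Z$ in order, keeping the total cost since the last pin. Make the current element a pin if it is giant, or if it would bring that total above $k$. Let $P$ be the set of pins.

Each stretch strictly between pins, or between a pin and an end of the chain, costs at most $k$. The number of non-giant pins is at most $1/k$ times the total cost of the non-giant elements of $Z$. Comparing $P$ with a set that contains each element independently with probability $N^{-2}$ gives
$$\mathrm{Ent}(P)\le2\,\mathbb E|P|\log N+2/N.\tag{4}$$

**Step 2: the core.** For heavy $v$, put $\kappa_v=\delta\delta_vw_v/(4b)$. Let $Y^0=(Z\cap H)\setminus P$. Condition on a value of $P$, and partition the outcomes as follows.

Let $E_1$ be the whole conditional space. While $E_i$ has positive probability, choose an inclusion-maximal set $C_i$ with
$$\Pr[C_i\subseteq Y^0\mid E_i]\ge e^{-\kappa(C_i)}.$$
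Such a set exists, because the empty set satisfies the inequality. The outcomes of $E_i$ with $C_i\subseteq Y^0$ receive the *core* $C=C_i$, and the others form $E_{i+1}$. The sets $C_i$ are distinct, and only the last can be empty.

Put $\sigma=(P,C)$ and $Y=Y^0\setminus C$. Maximality of $C_i$ gives
$$\Pr[B\subseteq Y\mid\sigma]\le e^{-\kappa(B)}\quad\text{for every }B.\tag{5}$$

Write $t_i=\Pr[E_i\mid P]$. Part $i$ has probability $t_i-t_{i+1}\ge e^{-\kappa(C_i)}t_i$. Summing over the parts,
$$\sum_i(t_i-t_{i+1})\ln\frac1{t_i}=\sum_{i\ge2}t_i\ln\frac{t_{i-1}}{t_i}\le\sum_{i\ge2}(t_{i-1}-t_i)\le\Pr[C\ne\emptyset\mid P].$$
Therefore
$$\mathrm{Ent}(C\mid P)\le\mathbb E\big[\kappa(C)+|C|\big].\tag{6}$$

**Step 3: comparison with shortcuts.** By (5), we can apply Lemma 3 to $\xi=A$ conditioned on each value of $\sigma$. In the resulting joint law, $A$ has its original distribution, and $W$ is distributed as $D\cap H$ and is independent of $\sigma$. Also,
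$$I(A;W\mid\sigma)\le\mathbb E\,\mathrm{cost}(Y).\tag{7}$$
Since $w'_v\le2w_v=8br_v^2\kappa_v/\delta^2$ and $a_v\le2ar_v$, the lemma further gives
$$\mathbb E\,w'(Y\setminus W)\le\frac{16b}{\delta^2}\sum_rr^2\,\mathbb E\,\mathrm{cost}(Y_{\ge r})\le\frac{32ab}{\delta^2}\,\mathbb E\sum_{v\in Y}r_v^4.\tag{8}$$

Let $S=P\cup C$, and call each consecutive pair in the chain $\{\bot\}\cup S\cup\{\top\}$ a *gap*. Define
$$G_\sigma(B;x)=w'(S\cap H)+\sum_{\text{gaps }(u,v)}L^k_{uv}(B;x,c).$$
The interiors of the gaps are disjoint. So, once the heavy elements are fixed, $G_\sigma$ is a max-sum function of the light ones.

Let $w^\circ$ equal $(1+\delta)w$ on $\Lambda$ and $w'$ on $H$. In each gap, use the elements of $Z$ that lie in $\Lambda\cup W$. These cost at most $k$. Only the light pins and the elements of $Y\setminus W$ lose their weight, so
$$G_\sigma((A\cap\Lambda)\cup W;w^\circ)\ge L_{\bot\top}(A;w,c)+\mathrm{bonus}-2b|P|-w'(Y\setminus W),\tag{9}$$
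where
$$\mathrm{bonus}=\sum_{v\in Z\cap\Lambda}\delta w_v+\sum_{v\in Z\cap H}\delta_vw_v.$$

Let $\tilde A$ be an independent copy of $A\cap\Lambda$. Apply Lemma 2(3) conditionally on $(\sigma,W)$, with weight bound $2b$. The average divergence is $I(A\cap\Lambda;\sigma,W)\le\mathrm{Ent}(\sigma)+I(A;W\mid\sigma)$. Hence
$$\mathbb EG_\sigma((A\cap\Lambda)\cup W;w^\circ)\le\mathbb EG_\sigma(\tilde A\cup W;w')+\frac{2b}\delta\big(\mathrm{Ent}(\sigma)+I(A;W\mid\sigma)\big).\tag{10}$$

The set $\tilde A\cup W$ is distributed as $D$ and is independent of $\sigma$. Since $S\cap H\subseteq A\cap H$ and $c'$ is a shortcut table,
$$\mathbb EG_\sigma(\tilde A\cup W;w')\le\mathbb E\Big[w'(S\cap H)+\sum_{\text{gaps}}c'(u,v)\Big]\le\mathbb EL_{\bot\top}(A\cap H;w',c').\tag{11}$$

**Step 4: paying for the losses.** By (4) and (6)–(11), it suffices to show that, for every outcome, the bonus is at least
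$$\frac{5b\log N}{\delta}|P|+\frac{2b}\delta\big(\kappa(C)+|C|+\mathrm{cost}(Y)\big)+\frac{32ab}{\delta^2}\sum_{v\in Y}r_v^4 .$$
Charge each giant pin to itself. Cover the other pins by charging each non-giant $v\in Z$ a fraction $a_v/k$ of a pin, which amounts to $\delta ba_v/(a\rho)$. Charge the remaining terms to the elements they involve. There are three cases.

- A light element pays $\delta b/\rho\le\delta w_v$.
- A giant of rank $r$ pays at most $5b2^{r/2}/\delta$. This is at most $\delta2^{r-1}Rb/r^2\le\delta_vw_v$, because $r^22^{-r/2}\le5$ and $R\ge50/\delta^2$.
- A non-giant heavy element of rank $r$ pays at most $2b\kappa_v/\delta=\delta_vw_v/2$ for the term $\kappa(C)$. It pays at most $40abr^4/\delta^2$ for all other terms. Since $r^62^{-r}\le1040$ and $R=2^{18}a/\delta^3$, this second amount is at most $\delta2^rRb/(4r^2)\le\delta_vw_v/2$.

Every element of $Z$ pays at most its own bonus. □

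### Evaluating Short Chains

It remains to estimate $\mathbb EL^k_{uv}(D;w,c)$ without random bits. We start with a small sample space for much smaller costs.

Let $D^-$ and $D^+$ be defined like $D$, with probabilities $(1-\delta)2^{-a_v}$ and $(1+\delta)2^{-a_v}$. A *$j$-formula* is a function $f(B)$ that indicates whether $B$ contains a member of a given family of *terms*, each a set of cost at most $j$.

We use two published results.

- For $d$ a power of two, there is an explicit family of $\mathrm{poly}(d,\log l)$ maps $[l]\to[d]$ under which any two distinct points collide with probability at most $2/d$ (Naor and Naor 1993).
- Every $O(\log^2(s/\eta))$-wise independent distribution of fair bits gives the acceptance probability of every DNF with $s$ terms to within $\eta$ (Bazzi 2009). Explicit $t$-wise independent spaces on $d$ bits have size $d^{O(t)}$ (Alon, Babai, and Itai 1986).

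**Lemma 5.** *Let $j\ge a^*$ and $\Gamma=\delta^{-C_0j}$, for a sufficiently large absolute constant $C_0$. There is a multiset $\mathcal G$ of sets such that every $j$-formula satisfies*
$$\mathbb Ef(D^-)-\delta4^{-j}\le\mathbb E_{B\in\mathcal G}f(B)\le\mathbb Ef(D^+)+\delta4^{-j}.$$
*It can be constructed in either of two ways:*

1. *with $|\mathcal G|\le(\Gamma\log N)^{O(1)}$, in time $e^{\Gamma}N^{O(1)}$;*
2. *with $|\mathcal G|\le(\log N)^{O(1)}e^{O(\log^3\Gamma)}$, in time $(N|\mathcal G|)^{O(1)}$.*

*Proof.* Put
$$\eta=\delta4^{-j}/4,\qquad \zeta=(\delta/2)^j,\qquad s=\lceil\ln(1/\eta)/(\eta\zeta)\rceil=\delta^{-O(j)}.$$
Let $U$ contain each $v$ independently with probability $\delta2^{-a_v}$.

We first claim that, for any $j$-formula $f$ and any random set $B$ independent of $U$, some formula $f'$ made of at most $s$ terms of $f$ satisfies
$$\mathbb Ef(B)\le\mathbb Ef'(B\cup U)+2\eta.\tag{12}$$
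Whenever $f(B)=1$, fix a term $Q(B)\subseteq B$. Let $\pi_Q=\Pr[f(B)=1,\,Q(B)=Q]$ and $\Pi(V)=\sum_{Q\subseteq V}\pi_Q$. Every term has $\Pr[Q\subseteq U]\ge\zeta$, and $Q\cup U$ is distributed as $U$ conditioned on $Q\subseteq U$. Hence
$$\Pr\big[f(B)=1,\ \Pi(Q(B)\cup U)<\eta\zeta\big]\le\frac1\zeta\,\mathbb E\big[\Pi(U)\mathbf 1_{\Pi(U)<\eta\zeta}\big]\le\eta.$$
Make $s$ independent draws, each giving term $Q$ with probability $\pi_Q$ and no term with the remaining probability. If $\Pi(B\cup U)\ge\eta\zeta$, then some drawn term lies in $B\cup U$, except with probability $e^{-s\eta\zeta}\le\eta$. Averaging over the draws proves (12).

Next we construct $\mathcal G$. Represent each element by $a_v$ fair bits, and include it when all of them are 1. A $j$-formula with at most $s$ terms is then a DNF on at most $sj$ bits. Hash all bits into $d$ buckets, where $d$ is the least power of two above $(sj)^2/\eta$. The relevant bits are mapped injectively, except with probability $\eta$.

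Assign values to the buckets from a space that is accurate to within $\eta$ for all DNFs with at most $s$ terms on $d$ bits. There are at most $(3^d+1)^s$ such DNFs, so by Hoeffding's inequality a space of size $O(sd/\eta^2)$ exists. Exhaustive search finds one in time $e^{\mathrm{poly}(sd/\eta)}\le e^\Gamma$, which gives option 1. Bounded independence gives option 2. In both cases, ranging over all hash maps and assignments yields a multiset $\mathcal G$ that is accurate to within $2\eta$ for $j$-formulas with at most $s$ terms.

For the upper bound, apply (12) with $B$ uniform in $\mathcal G$. For fixed $U$, the function $f'(\cdot\cup U)$ is a $j$-formula with at most $s$ terms. So
$$\mathbb E_{\mathcal G}f\le\mathbb Ef'(D\cup U)+4\eta\le\mathbb Ef(D^+)+4\eta.$$
For the lower bound, apply (12) with $B=D^-$ to get
$$\mathbb Ef(D^-)\le\mathbb Ef'(D)+2\eta\le\mathbb E_{\mathcal G}f+4\eta.\qquad\square$$

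For fixed $m$ and $\varepsilon$ we take $j=\Theta(\log\log N)$, so that $\mathcal G$ has polylogarithmic size. A chain of cost $O(\log N)$ can be spread over $O(\log N/\log\log N)$ groups of cost $j$. One independent copy of $\mathcal G$ per group then gives a space of polynomial size.

**Lemma 6.** *For any weights $w$, shortcut table $c$ and pair $u\prec v$, one can deterministically compute a number $\hat c$ with*
$$\mathbb EL^k_{uv}(D;w,c)\le\hat c\le\mathbb EL_{uv}(D;(1+\delta)^6w,c),$$
*using $N^{O(1)}e^{O(a^5k/\delta)}$ arithmetic operations.*

*Proof.* Let $j_0$ be the largest integer with $\delta^{-C_0j_0}\le\log N$, and put $j=\max(j_0,2a^*)$. Since $\log(1/\delta)\le a$, we have $\log\log N=O(ja)$.

If $j=j_0$, use option 1 of Lemma 5. It takes time $N^{O(1)}$ and gives $\log|\mathcal G|=O(ja)$. Otherwise $j=2a^*=O(a+\log(ja))$, so $j=O(a)$, and we use option 2. In both cases $\log|\mathcal G|=O(ja^5)$.

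Let $q=\lceil2k/(\delta j)\rceil$. Divide the elements into $q$ groups by a map $h$ from a universal family, which has polynomial size and collision probability at most $1/q$ (Carter and Wegman 1979). Let $\varphi_h(B;w)$ be the largest value of a chain in $B$, strictly between $u$ and $v$, that has cost at most $j$ in every group. This is a max-sum function. It can be computed by a longest-path recursion whose state is the current element and the vector of $q$ group costs. There are at most $N(j+1)^q$ states.

Fix a chain of cost at most $k$ and one of its elements. The other elements of the chain in the same group have expected cost at most $k/q\le\delta j/2$. Since $a^*\le j/2$, Markov's inequality shows that this group's cost exceeds $j$ with probability at most $\delta$. Deleting the elements of all such groups gives
$$L^k_{uv}(B;(1-\delta)w,c)\le\mathbb E_h\varphi_h(B;w)\le L_{uv}(B;w,c).\tag{13}$$

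Now fix $h$ and one group, and fix the weights and membership of all elements outside it. Let $\Delta$ be the resulting max-sum function on the group, minus its value at $\emptyset$. Let $\Delta_{\max}$ be its largest value.

Each event $\{\Delta>x\}$ is a $j$-formula. The value $\Delta_{\max}$ is attained on a set of cost at most $j$. Each of $D^-$ and $D^+$ contains that set with probability at least $4^{-j}$, so $4^{-j}\Delta_{\max}\le\mathbb E\Delta(D^\pm;w)$. Integrating Lemma 5 over $x\in[0,\Delta_{\max}]$ gives
$$(1-\delta)\,\mathbb E\Delta(D^-;w)\le\mathbb E_{B\in\mathcal G}\Delta(B;w)\le(1+\delta)\,\mathbb E\Delta(D^+;w).$$
By parts 1 and 2 of Lemma 2,
$$\mathbb E\Delta(D;(1-\delta)^2w)\le\mathbb E_{B\in\mathcal G}\Delta(B;w)\le\mathbb E\Delta(D;(1+\delta)^2w).$$

Only the weights of this one group have been scaled. We may therefore replace the groups one at a time, and the factors do not compound. Let $B^*$ take its elements in each group from an independent uniform member of $\mathcal G$. Then
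$$\mathbb E\varphi_h(D;(1-\delta)^2w)\le\mathbb E\varphi_h(B^*;w)\le\mathbb E\varphi_h(D;(1+\delta)^2w).\tag{14}$$

Let $\hat c$ be the exact average of $\varphi_h(B^*;(1-\delta)^{-3}w)$ over $h$ and all $|\mathcal G|^q$ choices of $B^*$. The required bounds follow from (13), (14) and $(1+\delta)^2(1-\delta)^{-3}\le(1+\delta)^6$. The operation count follows from $jq=O(k/\delta)$. □

### The Shortcut Algorithm

Algorithm 1 eliminates the classes from lightest to heaviest. When none remains, the shortcut from $\bot$ to $\top$ gives the estimate.

**Algorithm 1: Shortcut(network, $m$, $\varepsilon$)**

```
1  foreach partial order o of Lemma 1 do
2      c = 0
3      for i = 1, …, J do
4          Λ = Λ_i;  H = Λ_{i+1} ∪ … ∪ Λ_J;  b = max{w_v : v ∈ Λ}
5          compute the costs and the weights w' of Definition 5
6          foreach u ≺ v do ĉ(u,v) = the number of Lemma 6 for (w', c)
7          foreach u ≺ v do c(u,v) = largest sum of ĉ along a chain from u to v
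8          w = w' on H
9      μ_o = c(⊥,⊤)
10 return (max_o μ_o) / (1 − 18δ)
```

**Theorem 7.** *On a network with $m$-tame durations, Algorithm 1 returns $\mu$ with $\mathbb EM\le\mu\le(1+\varepsilon)\mathbb EM$.*

*Proof.* Fix a nonempty order $o$. We first check, by induction on the rounds, that Definition 5 applies. From one round to the next, $b$ grows by a factor of at least $R$, while a heavy weight grows by a factor of at most 2. The ranks that an element receives in different rounds are therefore distinct. Its total inflation while it is heavy is at most $\prod_r(1+\delta/r^2)\le e^{2\delta}\le2$. With Lemma 1(2), this gives the conditions of Definition 5 in the next round.

*Lower bound.* Line 7 produces a shortcut table that dominates $\hat c$, so Theorem 4 applies in each round. Let $w_{\max}$ be the largest initial weight. The values of $b$ sum to at most $4w_{\max}$. Also $\mathbb EM_o\ge pw_{\max}$ and $N\ge1/(p\delta^2)$. Therefore
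$$\mathbb EM_o\le\mu_o+\frac{16w_{\max}}{\delta N}\le\mu_o+16\delta\,\mathbb EM_o.$$

*Upper bound.* Let $w^*$ be $e^{10\delta}$ times the initial weights. In every round, $w^*\ge(1+\delta)^6w'$. Let $D_1,\dots,D_J$ be independent trial sets for the rounds, and put $B_i=D_1\cup\dots\cup D_i$. We claim that after round $i$,
$$c(u,v)\le\mathbb EL_{uv}(B_i;w^*,0)\qquad\text{for all }u\prec v.\tag{15}$$

This holds for $i=0$. In round $i$, Lemma 6 gives $\hat c(u,v)\le\mathbb EL_{uv}(D_i;w^*,c)$, where $c$ is the old table. Condition on $D_i$ and take its optimal chain. Replace each shortcut on that chain by the best chain of $B_{i-1}$ with the same endpoints. Since $B_{i-1}$ is independent of $D_i$, the induction hypothesis shows that the expected value does not decrease. Hence $\hat c$ satisfies (15). The right side of (15) is itself a shortcut table, so line 7 preserves the bound.

Elements belong to $B_J$ independently, each with probability at most $p+\sum_r\delta p/r^2\le(1+2\delta)p$. By (15) and Lemma 2(1),
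$$\mu_o\le(1+2\delta)e^{10\delta}\,\mathbb EM_o.$$

Combining the two bounds with Lemma 1 gives
$$(1-18\delta)\,\mathbb EM\le\max_o\mu_o\le(1+2\delta)e^{10\delta}\,\mathbb EM.$$
The theorem follows because $\delta\le\varepsilon/100$. □

**Theorem 8.** *Algorithm 1 is deterministic and runs in time $n^{(\log m/\varepsilon)^{O(1/\varepsilon)}}$ times a polynomial in the input length.*

*Proof.* The algorithm calls Lemma 6 $O(N^3/\delta)$ times. By the choice of $k$, each call takes $N^{O(a^6\rho/\delta^3)}$ operations. We have $N\le n^{O(a)}$, $\rho=(a/\delta)^{O(1/\delta)}$ and $a/\delta\le(\log m/\varepsilon)^{O(1)}$, which gives the stated exponent.

The table entries are obtained by scaling, addition, maximization and averaging. Each round lengthens their common denominator by a number of bits that is polynomial in $N$, $k$ and the input length. Exact rational arithmetic therefore stays within the bound. □

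## 4 Probabilities of Meeting a Deadline

Deadline probabilities can be recovered from expected makespans of slightly modified networks.

**Theorem 9.** *Given a task network with $m$-tame durations, a deadline $T>0$ and $\varepsilon\in(0,1/2]$, one can deterministically compute $\beta$ with*
$$F_M(T)\le\beta\le F_M((1+\varepsilon)T)+\varepsilon,$$
*in time $n^{(\log m/\varepsilon)^{O(1/\varepsilon^3)}}$ times a polynomial in the input length. Without the tameness assumption, the same holds with $\log n$ in place of $\log m$.*

*Proof.* Cap every duration at $2T$. This preserves tameness and does not change $F_M$ below $2T$. From now on $M$ is the capped makespan.

Let $g(x)=\mathbb E\max(M,x)$. This is the expected makespan after adding an isolated task of fixed duration $x$. With $T'=(1+\varepsilon)T$,
$$\frac{g(T')-g(T)}{\varepsilon T}=\frac1{\varepsilon T}\int_T^{T'}F_M(x)\,dx\ \in\ [F_M(T),F_M(T')].\tag{16}$$
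Run Algorithm 1 with accuracy $\varepsilon^3/42$ to obtain upper estimates of $g(T)$ and $g(T')$.

Suppose the estimate of $g(T)$ is at most $20T/\varepsilon$. Then $g(T')\le21T/\varepsilon$, so the estimates determine the quotient in (16) to within $\varepsilon/2$. Return the estimated quotient plus $\varepsilon/2$, or 1 if that is smaller.

Otherwise $\mathbb EM\ge g(T)-T\ge9T/\varepsilon$. Resampling task $v$ can lower $M$ only if $v$ is on the critical path, and then by at most $X_v\le2T$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013) therefore gives $\mathrm{Var}\,M\le2T\,\mathbb EM$. By Chebyshev's inequality, $F_M(T)\le8T/\mathbb EM\le\varepsilon$. Return $\beta=\varepsilon$.

For arbitrary tables, first cap each $X_v$ at the largest $x$ with $\Pr[X_v\ge x]\ge\varepsilon/(2n)$. The durations become $(2n/\varepsilon)$-tame, and $F_M$ increases by at most $\varepsilon/2$ at each point. Apply the tame case with accuracy $\varepsilon/2$. □

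Theorem 9 never underestimates the probability of meeting the deadline, which is the convention of Cohen, Grinshpoun, and Weiss (2018). For a bound that never overestimates it, use the deadline $T/(1+\varepsilon)$ and subtract $\varepsilon$. The result lies between $F_M(T/(1+\varepsilon))-\varepsilon$ and $F_M(T)$.

The algorithm reads a duration only through the quantiles in Lemma 1, whose proof does not use finiteness of the support. It therefore also applies to bounded continuous durations, provided these quantiles can be approximated with small relative error.

**Example 2.** *Let each $X_v$ be uniform, triangular, or beta with shape parameters in $[1,5]$, on its own interval $[l_v,h_v]\subseteq[0,\infty)$. Replacing $X_v$ by $\min(X_v,(1-\varepsilon)h_v)$ lowers the makespan by at most an $\varepsilon$ fraction. The new duration takes its largest value with probability $\Omega(\varepsilon^5)$. So $m$ depends only on $\varepsilon$, and both schemes run in polynomial time for every fixed $\varepsilon$.*

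## 5 Discussion and Related Work

The closest earlier approximation schemes restrict the graph. Those of Cohen, Shimony, and Weiss (2015) and Cohen, Grinshpoun, and Weiss (2018) apply to task trees. The extended version of the former raises the question of non-hierarchical networks and suggests bounded treewidth as a tractable case. Ando (2019) gives a fully polynomial scheme for bounded treewidth and uniform durations. Where they apply, these algorithms need no slack in the deadline and are polynomial in $1/\varepsilon$. Ours gives up both features and removes every restriction on the graph. Möhring (2001) surveys the classical bounds for general networks.

Several ingredients of the proof have earlier sources.

- Cutting a path into blocks and comparing them with their means is a standard device in percolation (Alexander 1997).
- Lemma 2(3) is a form of known concentration inequalities for product measures (Samson 2003; Boucheron, Lugosi, and Massart 2013).
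- The deletion of weight ranges is the shifting technique of Hochbaum and Maass (1985).
- The choice of cores is the density-restoring partition of Göös, Pitassi, and Watson (2017).
- Covering a spread set by a sparse random set comes from Alweiss et al. (2021). The resampling in Lemma 3 and the planting argument behind (12) follow Mossel et al. (2022).
- Hashing and sparsification for DNFs go back to Luby and Veličković (1996) and to Gopalan, Meka, and Reingold (2013). Inequality (12) is a relative of the compression theorem of Lovett, Wu, and Zhang (2020). It requires extra random elements, but it holds under any distribution, including our own sample space.

The new steps are Theorem 4, which passes through any number of weight scales without accumulating error, and Lemma 6, which evaluates chains of logarithmic cost in polynomial time.

The exponents in our running times are very large, and we make no claim of practical efficiency. Two questions remain open. The first is whether polynomial time is possible without tameness, where rare long delays can dominate the critical path. The second is whether the slack in the deadline can be removed. That would give a deterministic additive approximation of two-terminal reliability in acyclic graphs, a problem for which the polynomial-time schemes we know are randomized (see Feng, Fu, and Guo 2026).
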